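# Handshakes Alone Make DyNetKAT Bisimilarity EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the policy language of DyNetKAT, a send and a matching receive may combine into one reconfiguration step, but nothing forces them to. Such handshakes add no reachable states. We ask what they add to the cost of checking equivalence. We prove that bisimilarity of guarded, restriction-free DyNetKAT policies over finite field domains is EXPTIME-complete. Hardness holds even when every handshake is a self-loop and every NetKAT prefix is a single test. The upper bound covers infinite-state policies and rests on a characterisation of bisimilarity by numerical potentials. The proofs also show that strong bisimilarity of Basic Parallel Processes with CCS communication is EXPTIME-complete. Without communication, that problem is known to be PSPACE-complete.

## I. Introduction

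Languages for software defined networks are often designed so that correctness questions become equivalence questions. NetKAT [1] does this for fixed forwarding policies, and its equivalence problem is PSPACE-complete. DyNetKAT, due to Caltais, Hojjat, Mousavi and Tunç [2], adds guarded recursion, parallel composition and handshakes that transmit flow tables. Its authors axiomatise bisimilarity but do not determine its complexity.

The handshakes of DyNetKAT look inexpensive. Restriction is not part of the policy grammar of [2]; it is introduced later, as an auxiliary operator. Without it, any reconfiguration can be replaced by a send followed by a receive. One might therefore expect equivalence to be no harder than for pure interleaving. We show that this is false unless PSPACE = EXPTIME.

The closest earlier work concerns Basic Parallel Processes (BPP). Christensen, Hirshfeld and Moller proved their bisimilarity decidable, also with CCS communication [3], [4], by an argument that gives no elementary bound. Without communication, the problem is PSPACE-hard by Srba [5] and in PSPACE by Jančar [6]. With communication, Fröschle and Lasota [7] give a polynomial algorithm for normed processes, that is, processes that can always terminate. For the general case we know of no published elementary upper bound, and of no lower bound beyond PSPACE. EXPTIME-hardness is known for networks of automata whose synchronisation can be enforced [8], which is impossible here.

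### A. Running Example

**Example 1.** Consider a controller replica that is always willing to exchange a heartbeat:

$$U \triangleq x!\mathbf 1\,;U \;\oplus\; x?\mathbf 1\,;U. \tag{1}$$

Under pure interleaving, one replica is equivalent to two. With handshakes,

$$U \not\sim U\parallel U \sim U\parallel U\parallel U,$$

because a replica cannot synchronise with itself. A handshake can thus count to two. Our lower bound uses communication for nothing else.

### B. Our Contributions

- We prove that bisimilarity of guarded, restriction-free policies is EXPTIME-hard, even if all communication has the form (1) (Theorem 1).
- We characterise bisimilarity by potentials (Theorem 2), and derive a matching EXPTIME upper bound over finite field domains (Theorem 3).
- We obtain EXPTIME-completeness for BPP with CCS communication, with no normedness assumption (Theorem 3).

### C. Structure of Paper

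Section II recalls the language and translates it into nets. Section III proves hardness. Section IV develops the characterisation, and Section V turns it into an algorithm. Section VI concludes.

## II. Language and Net Model

### A. Brief Overview of DyNetKAT

Policies are given by the grammar

$$D ::= \bot \mid N;D \mid x?N;D \mid x!N;D \mid D\parallel D \mid D\oplus D \mid X,$$

where $N$ is a **dup**-free NetKAT term. An instance of the *bisimilarity problem* lists the fields and their finite domains, finitely many definitions $X\triangleq D$, and two policies. Definitions are *guarded*: every variable in a right-hand side occurs under a prefix.

The policy $N;p$ moves to $p$ with label $(\sigma,\sigma')$ whenever $N$ can turn packet $\sigma$ into $\sigma'$. The policies $x!z;p$ and $x?z;p$ move to $p$ with labels $x!z$ and $x?z$. Choice and recursion behave as usual. In $p\parallel q$, either operand moves alone, or an $x!z$ step of one and an $x?z$ step of the other combine into a step labelled $\mathbf{rcfg}(x,z)$.

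Configurations in [2] also carry two packet lists. Bisimulations there quantify over all lists at every step, and a label determines both when the lists permit a step and how they change. The bisimilarity $\sim$ of [2] is therefore ordinary strong bisimilarity of the transition system just described.

### B. Handshake Nets

**Definition 1 (Handshake Nets).** A *net* has a set $P$ of $n$ places and finitely many rules $X\xrightarrow{a}\alpha$, with $X\in P$ and $\alpha\in\mathbb N^P$. Some labels form complementary pairs $a,\bar a$, and each pair has a *handshake label*. Handshake labels have no complement.

States are *markings* $M\in\mathbb N^P$, viewed as multisets of tokens. A rule gives the steps $X+C\xrightarrow{a}\alpha+C$. Two rules $X\xrightarrow{a}\alpha$ and $Y\xrightarrow{\bar a}\beta$ give steps from $X+Y+C$ to $\alpha+\beta+C$, carrying their handshake label.

For DyNetKAT, the pair $x!z,x?z$ has handshake label $\mathbf{rcfg}(x,z)$. *BPP with CCS communication* is the case in which every handshake label is $\tau$. A rule may itself carry a handshake label. We write $\Delta\ge2$ for a bound on the number of tokens in a right-hand side.

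A pair of markings is *matched in* a relation $S$ if each step of either marking has an equally labelled answer from the other, with the resulting pair in $S$. The following principle is standard and goes back to Caucal [9].

**Lemma 1 (Congruence).** Let $S^c$ be the least congruence on $(\mathbb N^P,+)$ containing $S$. If every pair of $S$ is matched in $S^c$, then $S^c\subseteq{\sim}$. In particular, $\sim$ is a congruence.

*Proof.* The pairs of $S^c$ that are matched in $S^c$ form an equivalence containing $S$. This equivalence is closed under adding a marking $C$. Indeed, a step of $M+C$ is a step of $M$, a step of $C$, or a handshake between them. In the last case, the contribution of $M$ is answered by a single rule with the same label, which can join the same handshake. Hence $S^c$ is a bisimulation. ∎

**Lemma 2 (Translation).**

(a) A DyNetKAT instance can be translated in exponential time into an equivalent net instance in which $n$, $\Delta$ and the sizes of the two markings are polynomial.

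(b) Suppose that each rule of a net is labelled $x!\mathbf 1$, $x?\mathbf 1$, or by a *plain* label, one unrelated to handshakes. Then the net translates in polynomial time into guarded DyNetKAT definitions, preserving and reflecting bisimilarity.

*Proof.* (a) Take as places the subterms of the input other than $\bot$ and parallel compositions. Put $\langle\bot\rangle=0$, $\langle p\parallel q\rangle=\langle p\rangle+\langle q\rangle$, and $\langle p\rangle=p$ otherwise. Each transition $p\xrightarrow{a}p'$ of a place gives a rule $p\xrightarrow{a}\langle p'\rangle$. By induction on the parallel structure, the pairs $(p,\langle p\rangle)$ form a bisimulation.

A transition uses at most two prefixes and, by guardedness, unfolds at most two variable occurrences. So $\Delta$ is linear. There are at most exponentially many packets, so all rules can be listed in exponential time.

(b) Use one field $f$ whose values are the plain labels. Define each place as the choice of its rules. Write a plain label $c$ as the test $f=c$, and a marking as a parallel composition. ∎

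## III. Hardness

We first build a gadget that reveals whether two signs agree without revealing either sign. We then use it to implement a game played on sums of hidden bits.

### A. A Comparator

A *lane* has places $T^{-1},T^0,T^1,B,U_+,U_-,\Theta$, plain labels $go_+,go_-,r,r',t$, and channels $x_+,x_-$. Different lanes share none of these. Put $V=2U_++2U_-$. For $\varepsilon=\pm1$ and $\rho\in\{r,r'\}$, the rules are

$$
\begin{array}{lll}
T^v\xrightarrow{go_\varepsilon}U_\varepsilon+(1+\varepsilon v)B,\quad&
T^v\xrightarrow{\rho}T^{v'}\ \text{ if }|v-v'|=1,\quad&
T^v\xrightarrow{t}T^v+V,\\[3pt]
B\xrightarrow{\rho}0,&B\xrightarrow{t}B+V,\\[3pt]
\Theta\xrightarrow{\rho}\Theta,&\Theta\xrightarrow{\rho}\Theta+B,&
\Theta\xrightarrow{t}\Theta+2U_\varepsilon,\\[3pt]
U_\varepsilon\xrightarrow{x_\varepsilon!\mathbf 1}U_\varepsilon,&
U_\varepsilon\xrightarrow{x_\varepsilon?\mathbf 1}U_\varepsilon.
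\end{array}
$$

In addition, **every rule of a $T$-place or of $\Theta$ produces one token on a global place $A$.** The only rules of $A$ are self-loops, with plain labels $\mathit{alarm}$, $\mathit{out}_0$, $\mathit{out}_1$ and the labels $\mathit{start}_\kappa$ introduced below.

If $T^v$ and $T^{v'}$ leave by different $go$ labels, they produce $2\pm(v-v')$ tokens on $B$. Leaving by the same label would expose $v+v'$. However, it also duplicates some $U_\varepsilon$, and this makes the $B$-tokens unobservable.

**Lemma 3 (Comparator).**

(a) $A+\Theta+T^v+T^{v'}\sim A+\Theta+T^{-v}+T^{-v'}$ for all $v,v'\in\{-1,0,1\}$.

(b) Let $M,M'$ consist of $A$-, $\Theta$- and $T$-tokens. Suppose that some lane holds exactly $\Theta+T^1+T^{-1}$ in $M$, and exactly $\Theta+2T^v$ with $v=\pm1$ in $M'$. Then $M\not\sim M'$.

*Proof.* (a) Consider markings made of at least one $A$, one $\Theta$, and tokens on the other places of the lane. Let $k$ and $b$ count the $T$- and $B$-tokens. Let $u_\varepsilon$ count the $U_\varepsilon$-tokens, capped at 2. Relate two markings if they have the same *profile* $(k,u_+,u_-)$ and one of the following holds:

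1. They are *spoilt*: some $u_\varepsilon$ equals 2.
2. $k=2$, $u_+=u_-=0$, they have the same $b$, and the $T$-values of one are the negatives of those of the other.
3. $k=1$, $u_\varepsilon=1$, $u_{-\varepsilon}=0$, and they have the same *level* $b+1-\varepsilon v$, where $T^v$ is the remaining $T$-token.
4. $k=0$, and they have the same $b$.

We check that this is a bisimulation. The steps of $A$ and $U_\pm$, including handshakes, are self-loops, and the profile determines which are enabled.

A $t$-step always leads to a spoilt marking. Through $\Theta$, the profiles $(k,2,u_-)$ and $(k,u_+,2)$ are always reachable. The only other possibility is $(k,2,2)$. It is reachable exactly when the marking is spoilt or contains a $T$- or $B$-token, and related markings agree on this.

A $\rho$-step is always enabled and preserves the profile, which settles case 1. In cases 2 and 4 it is copied, with $T$-values negated. In case 3, the levels reachable from level $\ell$ are $\ell$, $\ell+1$ and, if $\ell>0$, also $\ell-1$.

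A $go$ step is enabled exactly when $k>0$, and its label determines its effect on the profile. This settles cases 1 and 4. In case 3, $go_\varepsilon$ spoils both markings, while $go_{-\varepsilon}$ leads to case 4 with $b$ equal to the level. In case 2, firing $T^v$ from $T^v+T^{v'}$ with label $go_\varepsilon$ gives level

$$b+2+\varepsilon(v-v').$$

The other marking reaches the same level by firing $T^{-v'}$.

(b) Let $M$ fire $T^{-1}$ with $go_+$ and then $T^1$ with $go_-$. This produces no $B$-token, whereas every answer from $M'$ produces two. The second marking now has a $t$-step after which both $\mathbf{rcfg}(x_+,\mathbf 1)$ and $\mathbf{rcfg}(x_-,\mathbf 1)$ are enabled. The first can answer only with $\Theta$, which enables just one of them. ∎

### B. A Game on Shares

**Definition 2 (Share Games).** Let $\Gamma=\mathbb Z_2^4$. A *share game* has an alphabet $\Sigma$, a length $h$, and a finite set of *checks*. A check $\kappa$ consists of a language $\mathcal L_\kappa$, given by a deterministic finite automaton, and a linear form $\lambda_\kappa:\Gamma^h\to\mathbb Z_2$.

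A position is a pair $(w,d)\in\Sigma^h\times\Gamma^h$. It is *consistent* if $\lambda_\kappa(d)=0$ whenever $w\in\mathcal L_\kappa$. In each round, Spoiler chooses $(i,a)$ and sets $w_i:=a$. Duplicator then sets $d_i$ to any value. She wins if all positions of the play are consistent.

The next proof adapts the parity gadgets of Cai, Fürer and Immerman [10] and the one-way switches of Grohe [11].

**Lemma 4 (Hardness of Share Games).** Deciding the winner of a share game from a given position is EXPTIME-hard.

*Proof.* Alternating polynomial space equals EXPTIME [12]. Fix a one-tape, polynomial-space alternating machine for an EXPTIME-complete language. We may assume that binary existential and universal choices alternate, and that halting configurations loop.

A *vertex* is an existential configuration together with a tag in $\{1,2,3,4\}$ and a clock bit. A *gate* is a pair $(g,e)$ of a vertex and an existential choice. For $1\le k\le4$, let $s_k(g,e)$ be the vertex reached by choice $e$ followed by universal choice $k\bmod2$, with tag $k$ and the clock flipped. The vertex $g$ and the four vertices $s_k(g,e)$ are pairwise distinct.

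Let $W$ be the least set that contains the accepting vertices, and contains $g$ whenever all four $s_k(g,e)$ lie in $W$ for some $e$. The machine accepts exactly when its initial vertex $g_0$ lies in $W$. Two successors of a gate whose indices have the same parity are *twins*. Either both lie in $W$ or neither does.

Encode vertices and gates in the usual way as words of length $h/2$. The odd letters of $w$ spell a word $p$, and the even letters spell a word $q$. Let $\xi\in\mathbb Z_2$ be the first coordinate of $\sum_{i\text{ odd}}d_i$, and let $y=\sum_{i\text{ even}}d_i\in\Gamma$. The checks are:

| Condition on $w$ | Required equation |
|---|---|
| $p$ is an accepting vertex | $\xi=0$ |
| $q$ is a gate $(p,e)$ | $\xi=y_1+y_2+y_3+y_4$ |
| $q$ is a gate and $p=s_k(q)$, for $k=1,\dots,4$ | $\xi=y_k$ |

Since $p$ and $q$ are interleaved, fixed finite automata recognise these conditions. Initially $p=g_0$, $q$ is not a gate, $\xi=1$ and $y=0$. A move in $p$ lets Duplicator choose $\xi$ freely and leaves $y$ unchanged. A move in $q$ does the opposite.

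Suppose $p=g\in W$ and $\xi=1$. If $g$ is accepting, Spoiler has won. Otherwise he rewrites $q$ into a gate witnessing $g\in W$, and consistency forces some $y_k=1$. He then rewrites $p$ into $s_k(q)$, which forces $\xi=1$. He wins by induction on the construction of $W$.

Suppose $g_0\notin W$. Duplicator maintains consistency and two further conditions:

- If $\xi=1$, then $p$ is a vertex outside $W$.
- If $y\ne0$, then $q$ is a gate $(g,e)$. Moreover, $y_k=1$ implies $s_k(q)\notin W$, and $\sum_ky_k=1$ implies $g\notin W$.

Apart from the acceptance check, at most one check applies to any word. After a move in $p$, she chooses the $\xi$ that this check requires, or 0 if there is none. The second condition then yields the first, and hence the acceptance check.

After a move in $q$, there are three cases. If $\xi=1$ and $q=(p,e)$, some $s_k(q)$ lies outside $W$, and she sets only $y_k$ to 1. If $\xi=1$ and $p=s_k(q)$, she sets exactly the coordinates of $p$ and its twin to 1, so that $\sum_ky_k=0$. Otherwise she sets $y=0$. Each choice preserves the invariant. ∎

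### C. The Reduction

Fix a share game and a position. Create a lane $(i,a,k)$ for each $1\le i\le h$, $a\in\Sigma$ and $1\le k\le4$. The signs $+1$ and $-1$ represent the bits 0 and 1.

We add places called *controllers*. A controller $X$ has a *content* $[X]$, which is a multiset of $T$-tokens. For every step $[X]\xrightarrow{c}\alpha$, it has the rule $X\xrightarrow{c}\alpha$. It also has the *legal* rules described next.

**Cells.** Cell $i$ is either empty, or holds a symbol $a$ and a stack of one to four signs. Its content has one $T$-token in each lane $(i,\cdot,\cdot)$. In lane $(i,a,k)$, the value of this token is the $k$-th sign if that sign is present. All other values are 0. A legal rule pushes or pops the $k$-th sign, and carries the label $r$ of lane $(i,a,k)$. A push may use either sign, and a push onto an empty cell may select any symbol.

**The checker.** Initially its content is one $T^0$ in every lane. Its legal rules implement the following program.

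1. Choose a check $\kappa$, with label $\mathit{start}_\kappa$.
2. For $i=1,\dots,h$, perform four steps, the first of which picks a symbol $a$. The $k$-th step has the label $r'$ of lane $(i,a,k)$. It guesses a sign $v$ and releases $T^v$ in that lane as a separate token. The first step also releases $T^0$ in all lanes $(i,a',\cdot)$ with $a'\ne a$.
3. If the picked word belongs to $\mathcal L_\kappa$, loop with label $\mathit{out}_b$, where $b$ is the value of $\lambda_\kappa$ on the guessed bits.

Its content is always one $T^0$ in each lane not yet released. It stores only $\kappa$, its current indices and symbol, an automaton state and a running sum. Each state of a cell or of the checker is one place, so the net has polynomial size.

Given the initial position $(w,d)$, let $M_0$ consist of all the $\Theta$-tokens, the unstarted checker, and full cells that spell $w$ with all bits 0. Define $M_0'$ in the same way, with bits $d$.

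A marking is *legal* if it is reachable from $M_0$ or $M_0'$ by legal rules. It contains no $A$. Each of its other steps has a lane label and produces $A$. Two legal markings have the same *shape* if they differ only in signs and in the running sum. The label of a legal step determines its effect on the shape.

Extend $[\cdot]$ additively to markings, as the identity on places other than controllers. The content of a legal marking has one $\Theta$-token and two $T$-tokens in each lane.

**Lemma 5 (Dissolving Controllers).** If $M$ and $M'$ both contain $A$, and $[M]$ and $[M']$ agree outside $A$, then $M\sim M'$.

*Proof.* Ignore the positive multiplicity of $A$. Every step $M\xrightarrow{c}N$ gives a step $[M]\xrightarrow{c}[N]$. In particular, a legal rule corresponds to a $\rho$-rule of one $T$-token or to a self-loop of $A$. Conversely, every step of $[M]$ arises in this way, because controllers inherit the steps of their contents. So the stated relation is a bisimulation. ∎

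**Lemma 6 (Correctness).** $M_0\sim M_0'$ if and only if Duplicator wins the share game.

*Proof.* *Only if.* Between bisimilar legal markings, a legal step must be answered legally, since $\mathit{alarm}$ detects $A$. Duplicator keeps a pair of bisimilar legal markings with unstarted checkers, whose full cells spell $w$ and whose bits differ by $d$. For a move $(i,a)$, she empties cell $i$ on the left and refills it with symbol $a$. The bisimilar answers do the same on the right, and determine the new $d_i$.

We show that every such position is consistent. Let $w\in\mathcal L_\kappa$. Run the left checker on $\kappa$ and $w$, always guessing the sign opposite to that of the cell. The right checker follows with the same labels. Let $N\sim N'$ be the resulting markings, and let $d'$ be the difference of the guesses. The outputs agree, so $\lambda_\kappa(d')=0$.

Lemmas 1 and 5 give $A+[N]\sim A+[N']$. If $d'\ne d$, some lane has opposite signs on the left and equal signs on the right, contradicting Lemma 3(b). Hence $\lambda_\kappa(d)=0$.

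*If.* Relate legal markings $M,M'$ of the same shape when there are a bit $f_j$ for each lane $j$, and a position $(w,d)$ winning for Duplicator, such that:

1. the signs of $M'$ are those of $M$, negated in the lanes with $f_j=1$;
2. if the checker has picked a symbol at $i$, it is $w_i$; otherwise cell $i$ is empty or holds $w_i$;
3. $d_i=(f_{(i,w_i,k)})_{1\le k\le4}$ for all $i$.

The pair $(M_0,M_0')$ is related. We show that the union of this relation with $\sim$ is a bisimulation. The two sides are treated alike.

Consider a step $M\xrightarrow{c}N$ that is not legal. Applying Lemmas 3(a) and 1 lane by lane gives $A+[M]\sim A+[M']$. The step from $A+[M]$ to $A+[N]$ therefore has an answer. This answer does not use $A$, because $c$ is a lane label. It thus comes from a step $M'\xrightarrow{c}N'$ producing $A$, with $A+[N]\sim A+[N']$. Lemma 5 gives $N\sim N'$.

A legal step is copied, with its sign adjusted by $f_j$. Two kinds of step first require an update:

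- a push of symbol $a$ onto an empty cell $i$ at which the checker has not yet picked;
- a pick of a symbol $a\ne w_i$ at $i$ by the checker.

Just before either step, all values in the lanes $(i,a,\cdot)$ are 0. Their bits $f_j$ can therefore be changed without affecting condition 1. Play $(i,a)$ in the share game, and set these bits to Duplicator's winning reply. All three conditions then hold after the step.

When the checker finishes, its word is $w$ and the guesses differ by $d$. Since $(w,d)$ is consistent, the outputs agree. ∎

**Theorem 1 (Hardness).** Bisimilarity of guarded, restriction-free DyNetKAT policies is EXPTIME-hard. This holds even if there is one field, every NetKAT prefix is a single test, and sends and receives occur only in definitions of the form (1). Strong bisimilarity of BPP with CCS communication is also EXPTIME-hard.

*Proof.* For DyNetKAT, combine Lemmas 2(b), 4 and 6.

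In CCS all handshakes have the same label, so we modify the lanes. Let $V$ be a new place with the single rule $V\xrightarrow{\tau}V$. Replace the $t$-rules of $\Theta$ by $\Theta\xrightarrow{t}\Theta+A$. Only Lemma 3 needs to be checked again.

For (a), call a marking spoilt if it enables $\tau$. Let its profile record $k$, which of $U_\pm$ are present, and whether it is spoilt. Between spoilt markings, $t$-steps are always available and preserve the profile. Between other related markings, a $t$-step of $\Theta$ is answered by $\Theta$. A $t$-step of a $T$- or $B$-token is answered by such a token, and spoils both sides. The arguments for the other labels are unchanged.

For (b), after the same two $go$ steps, only the second marking has a $t$-step that enables $\tau$. ∎

## IV. Semantic Results

We now fix an arbitrary handshake net. Following Jančar [6], we describe bisimilarity through distances to sets that it preserves. Example 1 shows that with handshakes it no longer suffices to ask which places are empty. We therefore divide markings into phases, in each of which some places are bounded and the others behave linearly.

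Give handshake labels weight 2 and all other labels weight 1. Any run can be replaced by a run of single rules with the same endpoints and weight, and we do so tacitly. We write $\to$ for the application of one rule. A run from $M+M'$ splits into a run from $M$ and a run from $M'$.

A set or function is *invariant* if it respects $\sim$. A number is *small* if its absolute value is at most $2^{\mathrm{poly}(n+\Delta)}$, for a polynomial independent of the net.

### A. Phases

A *trap* is a set $R$ of places such that every rule of a place in $R$ produces a token in $R$. The number $M(R)$ of tokens in a trap never decreases along a run.

A place $X$ is *abundant* in $M$ if $M(R)\ge(n+1)^{|R|}$ for every trap $R$ containing $X$. This holds whenever $M(X)\ge K:=(n+1)^n$. Abundance is preserved by steps and by adding tokens.

**Definition 3 (Phases).** Let $\preceq$ be the least preorder such that:

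- (G1) $M\preceq N$ if $M\sim N$;
- (G2) $M\preceq M+X$;
- (G3) $M\preceq N$ if $M\to N$;
- (G4) $M+X\preceq M$ if $X$ is abundant in $M$.

Write $M\approx N$ if $M\preceq N\preceq M$. The classes of $\approx$ are the *phases*. The *free* places of $M$ are $Z(M)=\{X: M+X\approx M\}$.

Each generating relation is preserved by adding a marking to both sides, and hence so is $\preceq$. Thus $Z(M)$ depends only on the phase $\Phi$ of $M$. When $\Phi$ is fixed, we write $Z$ for this set and $L$ for $P\setminus Z$. By (G2),

$$M,\ M+C\in\Phi\quad\text{implies}\quad C\in\mathbb N^Z. \tag{2}$$

**Lemma 7 (Free and Bounded Places).**

(a) If $M\preceq N$, then $Z(M)\subseteq Z(N)$.

(b) For each phase $\Phi$, the set $L$ is a trap, and $M(Y)<(n+1)^{|L|}$ for all $M\in\Phi$ and $Y\in L$.

*Proof.* (a) Fix $X$, and let $H$ be the set of markings $J$ such that $X\in Z(J')$ whenever $J\to^*J'$. By abundance, $KX\in H$.

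The set $H$ is upward closed under $\preceq$. For (G1) this follows from bisimulation, for (G2) from splitting runs, and for (G3) from the definition. For (G4), let $J+Y\in H$ with $Y$ abundant in $J$, and let $J\to^*J'$. Then $J'\approx J'+Y$ and $X\in Z(J'+Y)$, so $X\in Z(J')$.

If $X\in Z(M)$, then $KX\preceq M+KX\approx M\preceq N$. Hence $N\in H$ and $X\in Z(N)$.

(b) If $Y\to\alpha\in\mathbb N^Z$, then $M+Y\preceq M+\alpha\approx M$, so $Y\in Z$. Thus $L$ is a trap.

Add $K$ tokens to every free place of $M$, obtaining $M^*\in\Phi$. A place $Y\in L$ is not abundant in $M^*$, so it lies in a trap $R$ with $M^*(R)<(n+1)^{|R|}\le K$. Then $R\subseteq L$, and the bound follows. ∎

### B. Potentials

**Definition 4 (Cylinders).** A *cylinder* of a phase $\Phi$ is a nonempty invariant set $E\subseteq\Phi$, together with a *direction* $\Omega\subseteq Z$, such that:

- for $M\in\Phi$ and $X\in\Omega$, we have $M\in E$ if and only if $M+X\in E$;
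- each $M\in E$ has at most one token on each place of $Z\setminus\Omega$.

It is *flat* if its members have no tokens on $Z\setminus\Omega$.

Every phase is a cylinder with direction $Z$.

**Lemma 8 (Reaching Cylinders).** Let $E$ be a cylinder of $\Phi$ with direction $\Omega$. Then $M\preceq\Phi$ if and only if $M+C$ can reach $E$ for some $C$. Moreover, every $X\in Z$ can reach a marking in $\mathbb N^\Omega$.

*Proof.* Let $R$ be the set of places that cannot reach $\mathbb N^\Omega$. It is a trap, it is disjoint from $\Omega$, and it contains the trap $L$. By Lemma 7(b),

$$N(R)\le n(n+1)^{|L|}\qquad\text{for all }N\in E. \tag{3}$$

No place of $R$ is abundant in any $N\in E$. If $R\ne L$, this follows from (3). If $R=L$, it holds because abundant places are free.

Let $G$ be the set of $M$ such that some $M+C$ can reach $E$. Its members satisfy $M\preceq\Phi$. For the converse, it suffices to show that $G$ is downward closed under $\preceq$. This is immediate for (G1)–(G3). For (G4), let $M+C\to^*N\in E$ with $X$ abundant in $M$. Then $X$ is abundant in $N$, so $X\notin R$ and $X\to^*\omega\in\mathbb N^\Omega$. Hence $M+X+C\to^*N+\omega\in E$.

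Finally, if $X\in Z$, then $kX\in G$ for all $k$. Since $R$ is a trap, (3) implies $X\notin R$. ∎

For $X\in Z$, let the *norm* $\|X\|_E$ be the least weight of a run from $X$ into $\mathbb N^\Omega$. Put $\|Y\|_E=0$ for $Y\in L$, and extend additively. A derivation tree need not repeat a place along a branch, so $\|X\|_E\le2\Delta^n$.

**Definition 5 (Potentials).** Let $\mathrm{dist}_E(M)$ be the least weight of a run from $M$ into $E$, or $\infty$ if there is none. The *potential* of $E$ is

$$\nu_E(M)=\inf_{C\in\mathbb N^P}\big(\mathrm{dist}_E(M+C)-\|C\|_E\big).$$

Write $M\equiv M'$ if $\nu_E(M)=\nu_E(M')$ for every cylinder $E$ of every phase.

**Lemma 9 (Properties of Potentials).** Let $E$ be a cylinder of $\Phi$.

(a) $\nu_E(M)<\infty$ if and only if $M\preceq\Phi$.

(b) $\nu_E$ is invariant, and $\nu_E(M)\le c+\nu_E(N)$ whenever a run of weight $c$ leads from $M$ to $N$.

(c) $\nu_E(M+X)=\nu_E(M)+\|X\|_E$ for all $M$ and all $X\in Z$.

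(d) If $M\preceq\Phi$, then $\nu_E(M)-\|M\|_E$ is a small integer.

(e) If $E$ is flat and $M\in\Phi$, then $\nu_E(M)=0$ if and only if $M\in E$.

*Proof.* Part (a) is Lemma 8. Part (b) follows from Lemma 1 and the same properties of $\mathrm{dist}_E$. In (c), the inequality $\le$ follows by sending $X$ into $\mathbb N^\Omega$. The inequality $\ge$ follows by using $X+C$ as the added marking for $M$.

(d) By (c), we may assume $M\in\mathbb N^L$, so that $\|M\|_E=0$. Members of $E$ have at most $nK$ tokens outside $\Omega$. In a run from $M+C$ into $E$, all but at most $nK$ tokens of $C$ therefore end within $\mathbb N^\Omega$, and each of these costs at least its norm. Hence $\nu_E(M)\ge-2nK\Delta^n$.

For the upper bound, Lemma 8 and splitting give $M\to^*N_1$ and $N_1+N_2\in E$. Call a token of this run *essential* if it, or a descendant, lies outside $\Omega$ in $N_1$. All tokens of $M$ are essential, and at most $nK$ essential tokens exist at any time.

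Keep only the steps of essential tokens, and cut out the segments between repeated multisets of essential tokens. Fewer than $(nK+1)^n$ steps remain. Each inessential token they produce can be sent into $\mathbb N^\Omega$ with weight at most $2\Delta^n$. This gives a run of small weight from $M$ to a marking that agrees with $N_1$ outside $\Omega$. Adding $N_2$ and the $\Omega$-part of $N_1$ makes it a run into $E$.

(e) Split a run from $M+C$ into $E$ as $M\to^*N_1$ and $C\to^*N_2$. Both $M+C$ and $N_1$ lie between members of $\Phi$ in the preorder, so they belong to $\Phi$. By (2), $C,N_2\in\mathbb N^Z$. Flatness gives $N_2\in\mathbb N^\Omega$, and hence $N_1\in E$. The weight of the run is thus at least $\mathrm{dist}_E(M)+\|C\|_E$. Therefore $\nu_E(M)=\mathrm{dist}_E(M)$. ∎

Since phases are cylinders, parts (a) and (b) give ${\sim}\subseteq{\equiv}\subseteq{\approx}$.

### C. Characterising Bisimilarity

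The next proof adapts the unique decomposition arguments of [13], [14]. The additional difficulty is that the tokens on $L$ cannot be removed.

**Lemma 10 (Potentials Recognise Cylinders).** Every cylinder is a union of $\equiv$-classes.

*Proof.* Fix a cylinder $E$ of $\Phi$ with direction $\Omega$. Write $\nu$ and $\|\cdot\|$ for its potential and norm, and let $\omega,\omega'$ range over $\mathbb N^\Omega$.

A *letter* is a place of $Z\setminus\Omega$. Letters have positive norm. A *control* is the restriction to $L$ of a member of $\Phi$. There are finitely many controls. A *shadow* is a sum $l+m$ of a control and a multiset of letters.

Deleting the $\Omega$-tokens of a member of $\Phi$ gives a shadow, and every shadow arises in this way. Indeed, let $l+m_0\in\Phi$ with $m_0\in\mathbb N^Z$, and take $m_0\to^*\omega$. Then $l+m_0\preceq l+\omega\preceq l+m_0+\omega$. So $l+\omega$ lies in $\Phi$, and so does $l+m+\omega$.

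Define two equivalences on shadows:

- $s\simeq s'$ if $s+\omega\sim s'+\omega'$ for some $\omega,\omega'$;
- $s\cong s'$ if $\nu_F(s)=\nu_F(s')$ for every cylinder $F$ of $\Phi$ whose direction contains $\Omega$.

Both are preserved by adding letters. By Lemma 9(b,c), we have ${\simeq}\subseteq{\cong}$, common letters can be cancelled from $\cong$, and the truth of $l+m\cong l+m'$ does not depend on $l$.

Members of $\Phi$ related by $\equiv$ have $\cong$-related shadows. Within $\Phi$, membership in $E$ depends only on the $\simeq$-class of the shadow. It therefore suffices to prove ${\cong}\subseteq{\simeq}$.

*Step 1: tight runs.* A run within $\Phi$ is *tight* if its weight equals the decrease of $\nu$. By Lemma 9(b), each of its steps is then tight. Such steps have two properties.

- (T1) A rule of $X\in Z$ produces only free tokens, of total norm less than $\|X\|$. In particular, tokens on $\Omega$ never fire.
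- (T2) A rule of a place in $L$ changes the control to one with smaller $\nu$.

For (T1), if $X\to\alpha$ takes $M$ to $N$ within $\Phi$, then $M+\alpha=N+X\in\Phi$, so (2) applies. The inequalities in both properties follow from Lemma 9(c).

Write $s\Rightarrow t$ if a tight run leads from some $s+\omega$ to some $t+\omega'$. By (T1), any $\omega$ with $s+\omega\in\Phi$ will do. So $\Rightarrow$ is transitive, and

$$s\simeq s'\text{ and }s\Rightarrow t\quad\text{imply}\quad s'\Rightarrow t'\simeq t\ \text{ for some }t'. \tag{4}$$

Also $s+X\Rightarrow s$ for every letter $X$.

*Step 2: thin classes.* A $\simeq$-class is *thin* if each of its members has at most one letter token. Fix a thin class, and let $\mathcal U$ be the set of shadows that reach it by $\Rightarrow$. We claim that $\mathcal U$ is a union of $\cong$-classes.

The set $\mathcal U$ is closed under $\simeq$ by (4), and it is closed under adding letters. In a tight run from $l+m$ to the thin class, all tokens of $m$ but at most one end within $\mathbb N^\Omega$. Deleting these tokens and their steps leaves a tight run, for a large enough $\omega$. So, if $Q_l$ is the set of letters $X$ with $l+X\in\mathcal U$, then

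$$l+m\in\mathcal U\iff l\in\mathcal U\ \text{ or }\ m\text{ contains a letter of }Q_l. \tag{5}$$

Let $l+m\notin\mathcal U$. Let $F$ consist of the members of $\Phi$ whose shadow $s$ lies outside $\mathcal U$ and satisfies $\{X\text{ a letter}:s+X\in\mathcal U\}=Q_l$. This set is invariant. By (5), its shadows are exactly the $l'+m'$ such that $l'\notin\mathcal U$, $Q_{l'}=Q_l$ and $m'$ avoids $Q_l$.

Thus $F$ is a flat cylinder with direction $Z\setminus Q_l\supseteq\Omega$. By Lemma 9(e), every shadow $\cong$-related to $l+m$ is a shadow of $F$, and so lies outside $\mathcal U$. This proves the claim.

*Step 3: normal forms.* Fix a control $o$ with least $\nu$. By (T2), tight runs never change this control. Call a letter $X$ *prime* if the class of $o+X$ is thin. Call a control *prime* if no member of its class contains a letter.

If $X$ is not prime, then $o+X\simeq l+m$ with $|m|\ge2$. Since $l+m\Rightarrow l$, (4) gives $l\simeq o+m_1$ for some $m_1$. So $o+X\simeq o+m_1+m$, and all these letters have norm less than $\|X\|$. If a control $l$ is not prime, then $l\simeq l'+m$ with $\nu(l')<\nu(l)$.

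Choose a representative for each class of prime controls. Do the same for prime letters, identifying $X$ and $Y$ when $o+X\simeq o+Y$. A shadow built from representatives is *normal*. By the preceding paragraph and induction, every shadow is $\cong$-related to a normal one, which contains a letter if the original does.

*Step 4: uniqueness.* Let $l+m\cong l'+m'$ be normal, with $\nu(l)\ge\nu(l')$. The class of $l$ is thin, and $l+m\Rightarrow l$. Step 2 gives $l'+m'\Rightarrow l''\simeq l$, where $l''$ is a control. Since $\nu(l'')\ge\nu(l')$, (T2) gives $l''=l'$. Hence $l=l'$.

Now replace the control by $o$ and cancel common letters, so that $m$ and $m'$ are disjoint. Suppose that a letter remains. Take one of greatest norm, say $X$ in $m$. Since $o+m\Rightarrow o+X$, Step 2 gives $o+m'\Rightarrow o+Y\simeq o+X$ for a letter $Y$ with $\|Y\|=\|X\|$. By (T1), every newly produced token has smaller norm, so $Y$ occurs in $m'$. Both letters are representatives, so $Y=X$, a contradiction. Thus $\cong$-related normal shadows are equal.

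*Step 5: conclusion.* We prove that $s\cong s'$ implies $s\simeq s'$, by induction on the integer $\nu(s)\ge\nu(o)$.

If the class of $s$ is thin, Step 2 gives $s'\Rightarrow t\simeq s$. This run has weight 0, so $t=s'$. The case in which the class of $s'$ is thin is symmetric.

Otherwise we may assume that both shadows have at least two letter tokens. Write $s=s_1+X$. By induction, $s_1$ is $\simeq$-related to its normal form, which contains a representative letter $Y$. Hence $s\simeq s_2+Y$ for some shadow $s_2$. Applying the induction hypothesis to $s_2$ shows that $s$ is $\simeq$-related to a normal shadow. The same holds for $s'$, and the two normal shadows coincide by Step 4. ∎

**Theorem 2 (Characterisation).** In every handshake net, $M\sim M'$ if and only if $M\equiv M'$.

*Proof.* It remains to show that $\equiv$ is a bisimulation. Let $M\equiv M'$ lie in the phase $\Phi$, and let $M\xrightarrow{a}N$. Call a step $J\xrightarrow{a}J'$ from $J\in\Phi$ *suitable* if $J'\approx N$ and

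$$\nu_E(J')-\nu_E(J)=\nu_E(N)-\nu_E(M)$$

for every cylinder $E$ with $\nu_E(N)<\infty$. Let $\mathcal U$ be the set of members of $\Phi$ that have a suitable step. It is invariant and contains $M$.

For $X\in Z$, a step $J\xrightarrow{a}J'$ is suitable exactly when $J+X\xrightarrow{a}J'+X$ is. This follows from Lemma 9(c), because $X$ is free in all later phases by Lemma 7(a). Since a step consumes at most two tokens, we obtain for $J\in\Phi$ and $X\in Z$:

$$J\in\mathcal U\implies J+X\in\mathcal U,\qquad\text{and the converse holds if }J(X)\ge2. \tag{6}$$

Suppose $M'\notin\mathcal U$. Choose a maximal $C\in\{0,1,2\}^Z$ with $M'+C\notin\mathcal U$. Put $\Omega=\{X:C(X)=2\}$ and

$$F=\{J\in\Phi:\ J+C\notin\mathcal U,\ \text{ and }J+C+X\in\mathcal U\text{ for all }X\in Z\setminus\Omega\}.$$

This set is invariant, and it contains $M'$ by maximality. By (6), it is disjoint from $\mathcal U$, membership in it is unaffected by $\Omega$-tokens, and its members have at most one token on each place of $Z\setminus\Omega$. So $F$ is a cylinder that separates $M'$ from $M$, contradicting Lemma 10.

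Hence $M'$ has a suitable step to some $N'$. The potentials that are finite at $N$ take the same values at $N'$. The others are infinite at both, because $N'\approx N$. Thus $N\equiv N'$. ∎

## V. A Decision Procedure

The algorithm computes neither phases nor potentials. We use them only to show that large bisimilar pairs follow from smaller ones.

View a pair of markings as a vector in $\mathbb N^{2n}$, whose *size* is the sum of its entries. A pair $v$ *decomposes in* a relation $S$ if $v=u+x+z$ for vectors in $\mathbb N^{2n}$ with $x,z\ne0$ and $u,\ u+x,\ u+z\in S$. This is the pattern of the slices of Eilenberg and Schützenberger [15].

**Lemma 11 (Small Base).** There is a small number $\beta$ such that every bisimilar pair of size greater than $\beta$ decomposes in $\sim$.

*Proof.* Let $v$ be a bisimilar pair in the phase $\Phi$. Write $v=v_0+y$, where $v_0$ is $v$ with every entry capped at $K$. By abundance, $y$ is supported on free places, and both markings of $v_0+y'$ lie in $\Phi$ whenever $0\le y'\le y$.

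By Theorem 2 and Lemmas 7(a) and 9, such a pair $v_0+y'$ is bisimilar exactly when $y'$ satisfies a system of linear equations. There is one equation for each potential that is finite on $\Phi$, and all coefficients and constants are small integers. The vector $y$ is a solution. Choose an equivalent subsystem $\mathbf Ay'=\mathbf c$ with at most $2n$ rows.

Let $T$ be the largest entry of $y$. For $T>0$, the vectors $y_j=\lfloor jy/T\rfloor$, $0\le j\le T$, form a strictly increasing chain. Moreover,

$$\mathbf Ay_j=(j/T)\,\mathbf c-\mathbf A\theta_j\qquad\text{with }\theta_j\in[0,1)^{2n}.$$

So $\mathbf Ay_j$ has small integer entries, and the number of values it can take is small. If $T$ exceeds twice that number, three indices $i<j<k$ give the same value. Put $x=y_j-y_i$ and $z=y_k-y_j$. Then $v-x$, $v-z$ and $v-x-z$ are all bisimilar pairs. If $T$ does not exceed twice that number, the size of $v$ is small. ∎

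**Theorem 3 (Complexity).** Bisimilarity of guarded, restriction-free DyNetKAT policies over finite field domains is EXPTIME-complete. So is strong bisimilarity of BPP with CCS communication.

*Proof.* Hardness is Theorem 1. For membership, Lemma 2(a) lets us work with a handshake net. Increase $\beta$ so that it also bounds the size of the input pair.

Start with the set $S$ of all pairs of size at most $\beta+4\Delta$. Repeatedly delete any pair that is neither matched in $S$ nor decomposes in $S$. Accept if the input pair survives. There are at most $(\beta+4\Delta+1)^{2n}$ pairs, and the running time is polynomial in this number and in the number of rules. It is therefore exponential in the input size.

*Completeness.* No bisimilar pair is ever deleted. One of size at most $\beta$ is matched by bisimilar pairs of size at most $\beta+4\Delta$. A larger one decomposes into smaller bisimilar pairs by Lemma 11.

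*Soundness.* Let $S$ be the final set, and let $S_0$ consist of its pairs that are matched in $S$. We show $S\subseteq S_0^c$ by induction on size. A pair of $S\setminus S_0$ decomposes in $S$, say with $u=(M,M')$, $x=(\alpha,\alpha')$ and $z=(\gamma,\gamma')$. By induction, consecutive terms of

$$M+\alpha+\gamma,\qquad M'+\alpha'+\gamma,\qquad M+\alpha'+\gamma,\qquad M'+\alpha'+\gamma'$$

are related by $S_0^c$. This proves the inclusion. Every pair of $S_0$ is thus matched in $S_0^c$, and Lemma 1 gives $S\subseteq{\sim}$. ∎

## VI. Conclusions

We determined the complexity of bisimilarity for the guarded policy language of DyNetKAT, and for BPP with CCS communication. If the handshake rule is deleted, our hard instances become BPP of polynomial size, whose bisimilarity is in PSPACE [6]. The increase to EXPTIME comes from an observer's ability to distinguish one replica from two.

The upper bound does not cover the auxiliary operators of [2], in particular restriction. The lower bound uses recursion through parallel composition. We leave open whether hardness persists for restriction-free parallel compositions of sequential, finite-state policies.
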